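\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newproof{proof}{Proof}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{On the nonlinear matrix equations $X\pm A^{H}f(X)^{-1}A=Q$:\\ a short proof by completing squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chiang showed that a single iteration yields the extremal solutions of $X\pm A^Hf(X)^{-1}A=Q$, and related its speed to the gap between its two limits. Here $Q$ is positive definite, $f$ is an involutive ring automorphism or anti-automorphism that preserves positivity, and for the plus sign the corresponding inequality is assumed to have a positive definite solution. We give a short, self-contained proof of these theorems that treats both signs together. The iterates are the minimum values of a quadratic cost over paths, and the spectral statements follow from completing the square in this cost in two ways. Under the same assumptions, the method also shows that the accelerated iteration of order $r$ has error $O(r^{-k})$ in the critical case.
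\end{abstract}

\begin{keyword}
Nonlinear matrix equation \sep Maximal positive definite solution \sep Quadratic form \sep Schur complement \sep Doubling algorithm
\MSC 15A24 \sep 65F10 \sep 65H05
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper concerns the two nonlinear matrix equations
\begin{equation}\label{nme}
X=\cF(X):=Q-\eps A^Hf(X)^{-1}A,\qquad \eps=\pm1,
\end{equation}
called the equation with the plus sign ($\eps=1$) and with the minus sign ($\eps=-1$). The matrices lie in $\mathbb F^{n\times n}$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $Q$ and the unknown $X$ are Hermitian. The map $f:\mathbb F^{n\times n}\to\mathbb F^{n\times n}$ is subject to four conditions:
\begin{itemize}
\item[(a1)] $f\circ f$ is the identity;
\item[(a2)] $f$ is additive;
\item[(a3)] $f(UV)=f(U)f(V)$ for all $U,V$, or $f(UV)=f(V)f(U)$ for all $U,V$;
\item[(a4)] $U\ge0$ implies $f(U)\ge0$.
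\end{itemize}
Inequalities between Hermitian matrices refer to the semidefinite order. We first record what these conditions imply; compare \cite[Proposition 1.1]{Chiang}.

\begin{Proposition}\label{propf}
The map $f$ is real-linear, preserves invertibility and inverses, and satisfies $f(Z^H)=f(Z)^H$. If $Z$ is Hermitian, then $Z$ and $f(Z)$ have the same eigenvalues, counted with multiplicity.
\end{Proposition}
\begin{proof}
As a ring automorphism or anti-automorphism, $f$ preserves $I$, inverses and the center $\mathbb FI$. The induced automorphism of $\mathbb F$ fixes $\mathbb Q$ and, by (a4), maps $\mathbb R$ increasingly into $\mathbb R$. So it fixes $\mathbb R$, and sends $i$ to $\pm i$ if $\mathbb F=\mathbb C$. By (a2) and (a4), Hermitian matrices have Hermitian images. Thus the subring $\{Z:f(Z^H)=f(Z)^H\}$ contains the scalar and the Hermitian matrices. These generate $\mathbb F^{n\times n}$, since the matrix units satisfy $E_{ij}=E_{ii}(E_{ij}+E_{ji})$ for $i\ne j$. Finally, write a Hermitian $Z$ as $\sum_{i=1}^n\lambda_i\Pi_i$ with mutually orthogonal projections of rank one. The $f(\Pi_i)$ are $n$ nonzero mutually orthogonal projections, so they also have rank one. \qed
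\end{proof}

If $f$ reverses products, we replace it by $Z\mapsto f(Z)^H$, which leaves \eqref{nme} unchanged. Hence we assume, as in \cite{Chiang}, that $f(UV)=f(U)f(V)$. Our standing hypothesis is
\begin{equation}\label{cond}
Q>0\quad\text{and, if $\eps=1$, there is a $Z_0>0$ with } Z_0\le\cF(Z_0).
\end{equation}

For $f(X)=X$, the extremal solutions of \eqref{nme} were studied by shorted operators in \cite{AMT} and by spectral factorization in \cite{ERR}. Cyclic reduction and doubling algorithms for them are analyzed in \cite{Meini,LinXu,Critical}; see also the survey \cite{Poloni}. The case $f(X)=\overline X$ is treated in \cite{ZCL}. For general $f$, the main results of Chiang \cite{Chiang} are that one iteration converges to the extremal solutions (Theorems 2.1 and 2.2 there) and that its speed is governed by the gap between its two limits (Theorem 3.1 there). We prove all three results, as Theorems~\ref{main1} and~\ref{main2} below.

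The proof in \cite{Chiang} starts from a composition law for the iterates, checked by a double induction. Lin and Chiang \cite[Section 4]{LinChiang} later derived this law from four identities for inverses. The two signs are then handled separately in \cite{Chiang}, the minus sign by Schauder's theorem and the theory of discrete algebraic Riccati equations. The convergence analysis uses $2n\times2n$ pencils, Stein equations and a perturbation of $Q$.

None of these steps is needed here. We read the $k$th iterate as the least cost of a path with $k$ steps, so that the composition law amounts to cutting a path in two. One comparison of determinants shows, for both signs, that the limit solves \eqref{nme}. The two limits give two ways of completing the square in the cost of one step, and the convergence theorem is read off from the resulting identity \eqref{two}.

Several ingredients are classical. The product of triples used below is a form of cascade addition \cite{Ando}, and the composition of two-point quadratic costs underlies the max-plus methods for Riccati equations \cite{McE,ZD}. The set $\cZ$ in \eqref{lmi} is defined by a dissipation inequality in the sense of Willems \cite{Willems}, who also related the gap between extremal solutions to stability in continuous time. The same set appears in the Schur complement approach to the Fej\'er--Riesz theorem \cite[Section 4]{Dritschel}. For the plus sign, the mere existence of a largest positive definite solution already has a very short proof by monotone iteration \cite{ERR,ElSayedRan}. The simplification offered here concerns the complete theorems, including the iteration, the dual equation, the minus sign and the spectral statements.

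We shall use the following textbook facts on the two Schur complements of $\left[\begin{smallmatrix}U&C\\C^H&V\end{smallmatrix}\right]$.
\begin{Lemma}[\cite{Bernstein}]\label{schur}
Let $U,V,C$ be $n\times n$ matrices with $U,V$ Hermitian. Put $U'=U-CV^{-1}C^H$ and $V'=V-C^HU^{-1}C$ whenever the inverses exist.
\begin{itemize}
\item[1.] If $U>0$ and $V'>0$, then $V>0$ and $U'>0$.
\item[2.] If $U$ and $V$ are invertible, then $\det U\det V'=\det V\det U'$. If this number is nonzero, then $(V')^{-1}=V^{-1}+V^{-1}C^H(U')^{-1}CV^{-1}$.
\end{itemize}
\end{Lemma}

For a Hermitian $Z$ we write $Z[x]=x^HZx$. Vectors range over $\mathbb C^n$ even if $\mathbb F=\mathbb R$. The spectral norm, spectrum and spectral radius are denoted by $\|\cdot\|$, $\sigma(\cdot)$ and $\rho(\cdot)$. A solution is \emph{maximal} (\emph{minimal}) if it lies above (below) every Hermitian solution, definite or not.

Section~2 constructs the extremal solutions, and Section~3 proves the convergence theorem. Section~4, which is not needed for these results, treats the accelerated iteration. Section~5 concludes.

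\section{A transformation technique based on quadratic forms}
Following \cite{Chiang}, but with subscripts in place of superscripts, set
\begin{gather*}
A_1=f(A)f(Q)^{-1}A,\qquad B_1=\eps f(A)f(Q)^{-1}f(A)^H,\\
Q_1=Q-\eps A^Hf(Q)^{-1}A,
\end{gather*}
and consider the standard equation
\begin{equation}\label{std}
X=\Phi(X):=Q_1-A_1^H(X-B_1)^{-1}A_1 .
\end{equation}
For two triples $\bX_i=(A_i,B_i,Q_i)$ and $\bX_j=(A_j,B_j,Q_j)$ with $Q_j>B_i$, put $\Delta=(Q_j-B_i)^{-1}$ and
\begin{equation}\label{prod}
\bX_i*\bX_j=\bigl(A_j\Delta A_i,\ B_j+A_j\Delta A_j^H,\ Q_i-A_i^H\Delta A_i\bigr).
\end{equation}
In this notation the iteration of \cite[Algorithm 3.1]{Chiang} is
\begin{equation}\label{iter}
\bX_{k+1}=\bX_k*\bX_1,\qquad k\ge1 .
\end{equation}
The first lemma links \eqref{std} with \eqref{nme}.

\begin{Lemma}\label{link}
Assume \eqref{cond}. Every invertible Hermitian $Z\in\mathbb F^{n\times n}$ satisfies
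\begin{equation}\label{det}
\det Z\,\det\cF(Z)=\det Q\,\det(Z-B_1),
\end{equation}
and if this number is nonzero, then $\cF(\cF(Z))=\Phi(Z)$. Moreover, there is a $Z_0$ with
\begin{equation}\label{sub}
Z_0>0,\qquad B_1<Z_0\le\Phi(Z_0).
\end{equation}
\end{Lemma}
\begin{proof}
Use Lemma~\ref{schur} with $U=Z$, $C=f(A)$ and $V=\eps f(Q)$, so that $U'=Z-B_1$ and $V'=\eps f(\cF(Z))$. Together with Proposition~\ref{propf}, it gives \eqref{det} and $\cF(\cF(Z))=Q-A^H(V')^{-1}A=\Phi(Z)$.

If $\eps=1$, take $Z_0$ from \eqref{cond}. Then $Z_0>B_1$ by part 1 of Lemma~\ref{schur}, and $Z_0\le\cF(Z_0)\le\cF(\cF(Z_0))$ because $\cF$ preserves the order of positive definite matrices. If $\eps=-1$, take $Z_0=Q$ and note that $B_1\le0$ and that $\cF(Z)\ge Q$ for all $Z>0$. \qed
\end{proof}

\subsection{The solvability of Eq.~\eqref{std}}
Attach to the triple $\bX_k$ the Hermitian form
\[
q_k(x,y)=Q_k[x]-2\operatorname{Re}(y^HA_kx)-B_k[y],
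\]
which in turn determines the triple. The terms of $q_i(x,y)+q_j(y,w)$ that involve $y$ are $(Q_j-B_i)[y]-2\operatorname{Re}\,y^H(A_ix+A_j^Hw)$. If $Q_j>B_i$, their minimum is $-\Delta[A_ix+A_j^Hw]$, and therefore
\begin{equation}\label{min}
\min_y\{q_i(x,y)+q_j(y,w)\}\quad\text{is the form attached to }\bX_i*\bX_j .
\end{equation}
Similarly, if $Z$ is Hermitian and $Z-B_1$ is invertible, then
\begin{equation}\label{square}
q_1(x,y)=\Phi(Z)[x]-Z[y]+(Z-B_1)[y-T_Zx],\qquad T_Z:=(Z-B_1)^{-1}A_1 .
\end{equation}
In particular, a matrix $Z_0$ satisfying \eqref{sub} belongs to
\begin{equation}\label{lmi}
\cZ:=\{Z=Z^H\in\mathbb C^{n\times n}:\ q_1(x,y)\ge Z[x]-Z[y]\ \text{ for all }x,y\}.
\end{equation}

\begin{Proposition}\label{paths}
Assume \eqref{sub}. Then iteration \eqref{iter} does not break down, and
\begin{equation}\label{path}
q_k(x_0,x_k)=\min_{x_1,\dots,x_{k-1}}\ \sum_{j=1}^kq_1(x_{j-1},x_j).
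\end{equation}
Furthermore, $B_k\le B_{k+1}\le Z\le Q_{k+1}\le Q_k$ for all $Z\in\cZ$, and $\bX_{i+j}=\bX_i*\bX_j$ for all $i,j\ge1$.
\end{Proposition}
\begin{proof}
Suppose that $B_k<Z_0$, as is true for $k=1$. Apply Lemma~\ref{schur} with $U=Z_0-B_1$, $C=A_1$ and $V=Q_1-B_k$. Since $V'=\Phi(Z_0)-B_k>0$, we get $Q_1>B_k$, $U'=Z_0-B_{k+1}>0$ and
\begin{equation}\label{pivot}
\det(Z_0-B_1)\det(\Phi(Z_0)-B_k)=\det(Q_1-B_k)\det(Z_0-B_{k+1}).
\end{equation}
So all iterates exist, and \eqref{path} follows by repeated use of \eqref{min}.

A path can wait at $0$ at no cost, so $Q_k[x]=q_k(x,0)$ and $-B_k[y]=q_k(0,y)$ are nonincreasing in $k$. For $Z\in\cZ$, summing \eqref{lmi} along a path gives $q_k(x,y)\ge Z[x]-Z[y]$, whence $B_k\le Z\le Q_k$. In particular $Q_j\ge Z_0>B_i$. Cutting a path after $i$ steps and using \eqref{min} now gives $\bX_{i+j}=\bX_i*\bX_j$. \qed
\end{proof}

The monotone limits $X_M:=\lim Q_k$ and $Y_M:=\lim B_k$ therefore exist. Put
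\[
P=X_M-B_1,\qquad R=Q_1-Y_M .
\]

\begin{Lemma}\label{limits}
Assume \eqref{sub}. Then $P>0$, $R>0$ and
\begin{equation}\label{fix}
X_M=\Phi(X_M),\qquad Y_M=B_1+A_1R^{-1}A_1^H .
\end{equation}
With $T:=P^{-1}A_1$ and $S:=A_1R^{-1}$ we have
\begin{equation}\label{two}
\begin{aligned}
q_1(x,y)&=X_M[x]-X_M[y]+P[y-Tx]\\
&=Y_M[x]-Y_M[y]+R[x-S^Hy].
\end{aligned}
\end{equation}
The matrices $X_M$ and $Y_M$ are the largest and the smallest element of $\cZ$. Every Hermitian solution $Z$ of \eqref{std} satisfies $Z>B_1$ and $Y_M\le Z\le X_M$.
\end{Lemma}
\begin{proof}
We have $P\ge Z_0-B_1>0$ and $R\ge0$. As $\Phi(Z_0)-B_k\ge Z_0-B_{k+1}>0$, formula \eqref{pivot} gives $\det(Q_1-B_k)\ge\det(Z_0-B_1)$, so $R>0$. The relations $\bX_{k+1}=\bX_1*\bX_k=\bX_k*\bX_1$ contain $Q_{k+1}=\Phi(Q_k)$ and $B_{k+1}=B_1+A_1(Q_1-B_k)^{-1}A_1^H$, and their limits are \eqref{fix}. Expanding the two squares and using \eqref{fix} proves \eqref{two}. Hence $X_M,Y_M\in\cZ$, and they bound $\cZ$ by Proposition~\ref{paths}.

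Let $Z=\Phi(Z)$ be Hermitian, and choose $z$ with $|z|=1$ such that $I-zT_Z$ is invertible. By \eqref{square}, and because $Z_0\in\cZ$,
\[
(Z-B_1)[(I-zT_Z)y]=q_1(zy,y)\ge Z_0[zy]-Z_0[y]=0\quad\text{for all }y.
\]
So the invertible matrix $Z-B_1$ is positive definite, and $Z\in\cZ$ by \eqref{square}. \qed
\end{proof}

\subsection{The solvability of Eqs.~\eqref{nme}}
Replacing $A$ by $f(A)^H$ in \eqref{nme} gives the dual equation
\begin{equation}\label{dual}
\widetilde X=Q-\eps f(A)f(\widetilde X)^{-1}f(A)^H .
\end{equation}
The first main result contains Theorems 2.1 and 2.2 of \cite{Chiang}.

\begin{Theorem}\label{main1}
Assume \eqref{cond}. For either sign, iteration \eqref{iter} is well defined, the limits $X_M=\lim Q_k$ and $Y_M=\lim B_k$ exist, and:
\begin{itemize}
\item[(1)] $X_M$ is positive definite and is the maximal solution of \eqref{nme}.
\item[(2)] $Q-Y_M$ is positive definite and is the maximal solution of \eqref{dual}.
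\item[(3)] If $A$ is nonsingular, then $Y_M$ is the minimal solution of \eqref{nme}. It is positive definite for the plus sign and negative definite for the minus sign.
\end{itemize}
\end{Theorem}
\begin{proof}
Lemma~\ref{link} supplies \eqref{sub}, so the results of Section 2.1 apply. It also shows that every Hermitian solution of \eqref{nme} solves \eqref{std}. Such a solution therefore lies between $Y_M$ and $X_M$.
\begin{itemize}
\item[1.] We have $X_M\ge Z_0>0$ and $X_M>B_1$. Put $X'=\cF(X_M)$. By Lemma~\ref{link}, $X'$ is invertible and $\cF(X')=\Phi(X_M)=X_M$. Thus the left side of \eqref{det} is the same for $Z=X_M$ and $Z=X'$, so
\[
\det(X'-B_1)=\det(X_M-B_1)\ne0,\qquad \Phi(X')=\cF(\cF(X'))=X' .
\]
Lemma~\ref{limits} now gives $0<X'-B_1\le X_M-B_1$. Comparable positive definite matrices with the same determinant are equal, so $X'=X_M$.

\item[2.] If $\eps=1$, then $Y_M<Q_1\le Q$. If $\eps=-1$, then
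\[
q_1(x,y)=Q[x]+f(Q)^{-1}[Ax-f(A)^Hy]\ge0,
\]
so $0\in\cZ$ and $Y_M\le0$. In both cases $Q-Y_M>0$. The initial triple of \eqref{dual} is $(A_1^H,\,Q-Q_1,\,Q-B_1)$. By $R>0$ and \eqref{fix}, it satisfies \eqref{sub} with $Q-Y_M$ in place of $Z_0$. Since \eqref{cond} entered the proof of (1) only through $Q>0$ and \eqref{sub}, the maximal solution of \eqref{dual} exists and is the largest element of the set \eqref{lmi} for this triple. The form of the triple is $q_1(y,x)+Q[x]-Q[y]$. That set is therefore $Q-\cZ$, and its largest element is $Q-Y_M$.

\item[3.] By (2), $f(Y_M)=\eps A(Q-Y_M)^{-1}A^H$. For nonsingular $A$ this gives $\eps Y_M>0$ and $\eps A^Hf(Y_M)^{-1}A=Q-Y_M$, that is, $\cF(Y_M)=Y_M$. \qed
\end{itemize}
\end{proof}

\begin{Remark}
In \cite{Chiang}, $A$ is also assumed nonsingular in (2), and in (1) for the minus sign. Continuity of $f$ is assumed there too; it is automatic by Proposition~\ref{propf}. The condition $Q>0$ follows from the existence of $Z_0$ for the plus sign. For the minus sign it is used tacitly in \cite[Lemma 2.3]{Chiang} and cannot be omitted: if $n=1$, $A=1$ and $Q=-1$, all $Q_k$ are negative. Theorem 2.2(3) of \cite{Chiang} refers to the plus equation where the minus equation is meant.
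\end{Remark}

\section{The convergence analysis of iteration~\eqref{iter}}
We assume \eqref{cond} throughout this section. The matrices $T$ and $S$ of Lemma~\ref{limits} are called $T_1$ and $S_1$ in \cite{Chiang}. We begin with two consequences of \eqref{two}.

\begin{Lemma}\label{conseq}
\par\noindent
\begin{itemize}
\item[(1)] $\rho(T)\le1$ and $\rho(S)\le1$.
\item[(2)] $A_k=(X_M-B_k)T^k$, \ $Q_k-X_M=A_k^HT^k$ \ and \ $Y_M-B_k=A_k(S^H)^k$.
\end{itemize}
\end{Lemma}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] Suppose that $v^HT=\lambda v^H$ with $v\ne0$ and $\delta:=|\lambda|^2-1>0$. Scale $v$ so that $vv^H\le\delta P$. The Cauchy--Schwarz inequality, applied to $\lambda v^Hx=v^Hy-v^H(y-Tx)$, gives
\[
|v^Hx|^2\le|v^Hy|^2+\delta^{-1}|v^H(y-Tx)|^2\le|v^Hy|^2+P[y-Tx].
\]
By \eqref{two}, $X_M+vv^H\in\cZ$, which contradicts Lemma~\ref{limits}. With $S^H,R$ in place of $T,P$ and with $x,y$ exchanged, $\rho(S)>1$ would likewise give $Y_M-vv^H\in\cZ$.

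\item[2.] By \eqref{path} and \eqref{two},
\begin{equation}\label{energy}
q_k(x_0,x_k)-X_M[x_0]+X_M[x_k]=\min_{x_1,\dots,x_{k-1}}\sum_{j=1}^kP[x_j-Tx_{j-1}].
\end{equation}
This form is nonnegative and vanishes when $x_k=T^kx_0$. Its zeros lie in the kernel of its matrix, so
\[
\begin{bmatrix}Q_k-X_M&-A_k^H\\-A_k&X_M-B_k\end{bmatrix}\begin{bmatrix}I\\T^k\end{bmatrix}=0 .
\]
These are the first two formulas. In the same way, $q_k(x,y)-Y_M[x]+Y_M[y]$ is nonnegative and vanishes when $x=(S^H)^ky$. The second block row of its matrix gives the third formula. \qed
\end{itemize}
\end{proof}

The second main result contains Theorem 3.1 of \cite{Chiang}.

\begin{Theorem}\label{main2}
Assume \eqref{cond}. For either sign, $\sigma(T)=\sigma(S)$ with multiplicities, $\rho(T)\le1$ and $\sigma(TS^H)\subset[0,1]$. Moreover:
\begin{itemize}
\item[(1)] The conditions $X_M>Y_M$, $\rho(T)<1$ and $\rho(TS^H)<1$ are equivalent.
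\item[(2)] For the minus sign, these conditions always hold.
\item[(3)] The conditions $\det(X_M-Y_M)=0$, $\rho(T)=1$ and $1\in\sigma(TS^H)$ are equivalent. The algebraic multiplicity of $1$ as an eigenvalue of $TS^H$ is $\dim\ker(X_M-Y_M)$.
\item[(4)] The iterates satisfy
\begin{gather*}
\limsup_{k\to\infty}\|A_k\|^{1/k}\le\rho(T),\qquad
\limsup_{k\to\infty}\|Q_k-X_M\|^{1/k}\le\rho(T)^2,\\
\limsup_{k\to\infty}\|B_k-Y_M\|^{1/k}\le\rho(T)^2 .
\end{gather*}
In particular, they converge R-linearly if $\rho(T)<1$.
\end{itemize}
\end{Theorem}
\begin{proof}
Put $W=X_M-Y_M$, so that $0\le W\le P$. Comparing the two lines of \eqref{two} gives
\begin{equation}\label{gap}
W[x]-W[y]+P[y-Tx]=R[x-S^Hy].
\end{equation}
Set $x=zy$ with $|z|=1$. The terms with $W$ cancel, and taking determinants of the remaining forms in $y$ yields
\[
\det P\,|\det(I-zT)|^2=\det R\,|\det(I-zS)|^2 .
\]
So the rational function $h(z)=\det(I-zT)/\det(I-zS)$, in lowest terms, has constant nonzero modulus on the unit circle. It has no zero or pole inside the circle, by Lemma~\ref{conseq}(1). The maximum principle for $h$ and $1/h$ gives $h\equiv h(0)=1$. Hence $T$ and $S$ have the same characteristic polynomial.

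Next, \eqref{fix} gives $PTS^H=Y_M-B_1=P-W$, that is,
\begin{equation}\label{TS}
TS^H=I-P^{-1}W .
\end{equation}
This matrix is similar to the Hermitian matrix $I-P^{-1/2}WP^{-1/2}$. Its eigenvalues therefore lie in $[0,1]$, and $1$ has multiplicity $\dim\ker W$.
\begin{itemize}
\item[1.] It remains to show that $\rho(T)=1$ if and only if $\ker W\ne\{0\}$. Let $Tx=\lambda x$ with $x\neq0$ and $|\lambda|=1$, and put $y=\lambda x$. Then \eqref{gap} gives $x=S^Hy$. Hence $TS^Hy=y$, and $Wy=0$ by \eqref{TS}.

Conversely, let $y\in\ker W$ and put $x=S^Hy$. Then $Tx=y$ by \eqref{TS}, and \eqref{gap} gives $W[x]=0$. Thus $\ker W$ is invariant under $S^H$. If it is nonzero, it contains an eigenvector $y$ of $S^H$, with an eigenvalue $\mu$ of modulus at most $1$. Then $\mu Ty=y$, so $\rho(T)\ge1$.
\item[2.] We saw in the proof of Theorem~\ref{main1} that $Y_M\le0<X_M$.
\item[3.] The three conditions are the negations of those in (1), and the multiplicity was found above.
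\item[4.] Since $0\le X_M-B_k\le P$ and $\rho(S)=\rho(T)$, this follows from Lemma~\ref{conseq}(2) and the spectral radius formula. \qed
\end{itemize}
\end{proof}

\begin{Remark}
Theorems 3.1(4) and 4.1 of \cite{Chiang} print $Q-Y_M$ as the limit of $B_k$. This should read $Y_M$, in agreement with Algorithm 3.1 of that paper.
\end{Remark}

\section{The accelerated iteration}
Fix an integer $r\ge2$. With the steps numbered from zero, Algorithm 4.2 of \cite{Chiang} is
\begin{equation}\label{acc}
\widehat\bX_0=\bX_1,\qquad \widehat\bX_{k+1}=\widehat\bX_k*\cdots*\widehat\bX_k\quad(r\text{ factors}).
\end{equation}
By Proposition~\ref{paths}, all these products exist and $\widehat\bX_k=\bX_{r^k}$. Theorem~\ref{main2}(4) therefore gives R-superlinear convergence of order $r$ when $\rho(T)<1$.

For the critical case $\rho(T)=1$, the rate $1/r$ is stated in \cite[Theorem 4.1]{Chiang}, with a reference to the analysis of doubling in \cite{Critical} in place of a proof. We obtain it by inserting one path into \eqref{energy}. The estimate is a quantitative instance of null controllability with vanishing energy \cite{PZ,Ichikawa}.

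\begin{Theorem}\label{crit}
Assume \eqref{cond}. Then $\|A_k\|$, $\|Q_k-X_M\|$ and $\|B_k-Y_M\|$ are $O(1/k)$. Hence iteration \eqref{acc} converges to $(0,Y_M,X_M)$ with error $O(r^{-k})$, even if $\rho(T)=1$.
\end{Theorem}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $T$. For $m\ge1$ put
\[
h_i(z)=\frac1m\sum_{j=1}^m\lambda_i^jz^{m-j},\qquad
p(z)=\prod_{i=1}^n\bigl(z^m-h_i(z)\bigr)=z^{nm}+\sum_{j=1}^{nm}c_jz^{nm-j}.
\]
The $i$th factor vanishes at $\lambda_i$, so $p(T)=0$ by the Cayley--Hamilton theorem. Since $|\lambda_i|\le1$, on the unit circle each $h_i$ has modulus at most $1$ and normalized $L^2$ norm at most $m^{-1/2}$. Now $p(z)-z^{nm}$ is a sum of $2^n-1$ products, each containing some $h_i$. Parseval's identity thus gives $\sum_j|c_j|^2\le4^n/m$.

The path $x_0=x$, $x_j=Tx_{j-1}+c_jx$ ends at $x_{nm}=p(T)x=0$. By \eqref{energy}, $Q_{nm}-X_M\le4^nP/m$. The same construction for $S^H$, run backwards and inserted in the second line of \eqref{two}, gives $Y_M-B_{nm}\le4^nR/m$. By monotonicity, both errors are $O(1/k)$. Finally, by \eqref{prod},
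\[
\|A_{i+j}\|^2\le\|A_j\Delta A_j^H\|\,\|A_i^H\Delta A_i\|=\|B_{i+j}-B_j\|\,\|Q_i-Q_{i+j}\| .
\]
For $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$, the right side is $O(1/k^2)$. \qed
\end{proof}

\section{Concluding remark}
The map $f$ and the sign enter the argument only in passing between \eqref{nme} and \eqref{std}. The rest follows from the path formula \eqref{path} and the two completed squares \eqref{two}. Consequently Theorem~\ref{main2}, apart from item (2), and Theorem~\ref{crit} hold for every initial triple with Hermitian $B_1,Q_1$ that satisfies \eqref{sub}, whether or not it comes from an equation of the form \eqref{nme}.

\end{document}
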